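# EXACT EXTENSION OF LIPSCHITZ INTEGRANDS UNDER NONANTICIPATIVITY

Claude

*Autonomous unpublished manuscript*

# SHARP CONSTANTS FOR THE OPTIMAL RECOURSE PROBLEM IN DISCRETE TIME

**Abstract.** An integrand $f(\omega,\cdot)$, Lipschitz with constant $\ell(\omega)$ on a closed set $\Gamma(\omega)\subset\mathbb R^n$, is extended to $\mathbb R^n$, and its expectation is minimized over the nonanticipative rules of an $N$-stage program. We characterize the multifunctions $\Gamma$ for which a fixed multiple of the Lipschitz constant makes the extension exact, for all costs satisfying an integrability condition and all refinements of the information. The least such multiple lies between $\bar\Lambda$ and $c_N\bar\Lambda$, where $\bar\Lambda$ measures the effect of a single alteration of past decisions. Here $c_N=\sqrt2\,(N-1)$ for closed sets, $c_N=\sqrt{N-1}$ for convex sets, and $c_N=1$ for translates of a fixed subspace. All three factors are best possible. For Markovian constraints with a pathwise tracking property we obtain a bound independent of $N$. These constants give almost sure bounds on the price system of a nonconvex multistage program. The results extend Hiriart-Urruty's comparison theorem beyond decomposable spaces and correct his multiplier theorem.

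## 0. INTRODUCTION

Let $f(\omega,\cdot)$ be Lipschitz on $\Gamma(\omega)$ with constant $\ell(\omega)$. Consider the minimization of $I_f(x)=Ef(\omega,x(\omega))$ over the selections of $\Gamma$ that belong to a space $\mathcal X$. Hiriart-Urruty [7] proposed to remove the constraint $\Gamma$ by passing to

$$f_{\Gamma,k}(\omega,x)=\inf_{u\in\Gamma(\omega)}\{f(\omega,u)+k(\omega)|x-u|\},\qquad k>\ell .$$

For *decomposable* $\mathcal X$ he proved that the two problems have the same value and the same solutions ([7], Theorem 2.1). A remark after that theorem asserts that solutions are preserved for every $\mathcal X$. From this remark he deduced that an optimal rule of a multistage program has a price system with the martingale property and with $|q^*|\le k$ almost surely ([7], Theorems 2.2 and 3.1).

The remark and these two theorems are false without a further hypothesis (Example 1.1 below). This leaves two questions. For which constraints does the method work over nonanticipative rules? How large must $k$ be?

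The work known to us gives sufficient conditions. For convex problems, integrable prices were obtained by Rockafellar and Wets [12], and more generally by Pennanen and Perkkiö [11]. Outrata and Römisch [9] derived optimality conditions for nonsmooth programs in $L^p$. Exact penalties were studied by Dolgopolik [5] for two stages and by Zhang and Sun [14] on finite scenario trees.

The closest work is that of Dentcheva and Ruszczyński [4]. They treat constraints given by smooth causal maps and convex sets, and they allow objectives more general than integrals. From a stagewise subregularity assumption they obtain an error bound in $L^p$, hence an exact penalty and multipliers. Their induction over the stages yields a constant that grows geometrically with $N$.

Section 1 reduces exactness of the extension to a distance inequality. In Section 2 we study the least constant $\kappa$ in that inequality, and its supremum $\bar\kappa$ over all refinements of the information. The results are as follows.

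- $\bar\kappa$ is finite *if and only if* $\Gamma$ is nonanticipative and the set of feasible next decisions is a uniformly Lipschitz function of the past ones (Theorem 2.2).
- In that case $\bar\Lambda\le\bar\kappa\le\sqrt2\,(N-1)\bar\Lambda$, where $\bar\Lambda$ involves only one alteration of the past. For convex $\Gamma$ the factor is $\sqrt{N-1}$ (Theorem 2.1).
- For each $N$, neither factor can be replaced by a smaller one valid in all dimensions (Theorem 2.3).
- The dependence on $N$ disappears for translates of a fixed subspace, where $\bar\kappa$ is computed exactly. It also disappears for closed Markovian constraints with a pathwise tracking property (Theorems 2.4 and 2.5).

Section 3 gives the multiplier theorem with the bound $|q^*|\le\kappa\ell$. On finite probability spaces with convex nonanticipative constraints, this bound is optimal. For nonconvex constraints, our claims of necessity and sharpness concern exactness of the extension only.

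Proposition 1.1 is a form of the usual exact penalty argument (compare [2], Proposition 2.4.3). The projection used in Theorem 2.4 is an instance of Arveson's interpolation theory for nest algebras [1], and we construct it by Parrott's lemma [10]. Theorems 2.1 and 2.3 determine how much of that linear result survives for convex and for closed sets.

## 1. EXACT EXTENSION OF LIPSCHITZ INTEGRANDS

**1.1.** Let $(\Omega,\mathcal B,P)$ be a complete probability space, and let $\Gamma:\Omega\rightrightarrows\mathbb R^n$ be measurable with nonempty closed values. The norm $|\cdot|$ is Euclidean, and $\mathcal T$ is the set of measurable selections of $\Gamma$. We use freely the measurable selection theorems of [13], Chapter 14.

A *weight* is an integrable function $w>0$. We put
$$\|x\|_w=E(w|x|),\qquad d_w(y,\mathcal Y)=\inf_{z\in\mathcal Y}\|y-z\|_w ,$$
both with values in $[0,\infty]$. Suppose $\alpha,\beta\ge0$ are measurable, $\beta$ is finite, and $Ew\alpha\le Ew\beta$ for all weights. Then $\alpha\le\beta$ a.s., as one sees with $w=(1_A+\varepsilon)/(1+\beta)$.

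A *cost* is a measurable integrand $f$ such that

(i) $f(\omega,\cdot)$ is finite and Lipschitz on $\Gamma(\omega)$, and its least Lipschitz constant $\ell(\omega)$ is integrable;

(ii) the negative part of $f(\cdot,y(\cdot))$ is integrable for each $y\in\mathcal T$.

The hypotheses of [7], Section 3, imply (i) and (ii). An expectation is taken to be $+\infty$ when the positive part is not integrable.

Let $\bar f$ equal $f$ on $\Gamma$ and $+\infty$ elsewhere, and let $\partial$ denote Clarke's generalized gradient. We quote two facts from [6] and [7], Theorems 1.1 and 1.3, which do not depend on the remark mentioned above. For measurable $k\ge\ell$, the integrand $f_{\Gamma,k}$ is measurable, $k$-Lipschitz on $\mathbb R^n$, and equal to $f$ on $\Gamma$. For $k>\ell$,

$$\partial f_{\Gamma,k}(\omega,u)\subset\partial\bar f(\omega,u)\qquad\text{for all }u\in\Gamma(\omega).\tag{1.1}$$

**1.2.** Exactness for all costs is a metric property.

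**PROPOSITION 1.1.** *Let $\mathcal X$ be any set of measurable functions, $w$ a weight, and $C\ge1$. The following are equivalent:*

(a) *$\inf_{\mathcal X}I_{f_{\Gamma,Cw}}=\inf_{\mathcal X\cap\mathcal T}I_f$ for every cost with $\ell\le w$;*

(b) *$d_w(y,\mathcal X\cap\mathcal T)\le C\,d_w(y,\mathcal X)$ for every $y\in\mathcal T$.*

*In that case (a) holds with any measurable $k\ge Cw$ in place of $Cw$. If $k>Cw$ and the common value is finite, the two problems have the same solutions.*

*Proof.* For (a)⇒(b), take $f(\omega,u)=w(\omega)|u-y(\omega)|$ and note that $f_{\Gamma,Cw}(x)\le Cw|x-y|$.

Assume (b) and put $g=f_{\Gamma,Cw}$. Since $g=f$ on $\Gamma$, only the inequality $\ge$ in (a) needs proof. Let $x\in\mathcal X$ satisfy $I_g(x)<\infty$, and select $y\in\mathcal T$ with
$$f(y)+Cw|x-y|\le g(x)+\varepsilon .$$
By (ii), all these terms are integrable. By (b), some $z\in\mathcal X\cap\mathcal T$ satisfies $\|z-y\|_w\le C\|x-y\|_w+\varepsilon$. Hence
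$$I_f(z)\le I_f(y)+\|z-y\|_w\le I_g(x)+2\varepsilon .$$
The last assertions follow from $f_{\Gamma,k}\ge g+(k-Cw)\,d(\cdot,\Gamma)$. ∎

**Example 1.1.** Take two stages. Nothing is observed at the first, and a fair sign $\xi$ is observed at the second. Let
$$\Gamma=\{(u_1,u_2)\mid u_1=u_2^3,\ |u_2|\le1\},\qquad f(\xi,u)=\xi u_2 .$$
Every feasible nonanticipative rule is constant and has expected cost $0$, so $u_0=0$ is optimal. Since $\Gamma$ is a smooth curve near $0$, we have $\partial\bar f(\xi,0)=\mathbb R\times\{\xi\}$. The martingale property at the last stage requires $q_2^*=0$. Thus the hypotheses of [7], Theorem 3.1, hold and its conclusion fails.

## 2. MINIMIZING INTEGRAL FUNCTIONALS OVER NONANTICIPATIVE RULES

**2.1. The data and two constants.** Let $N\ge2$ and $\mathbb R^n=\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$, and write $\pi_tu=(u_1,\dots,u_t)$. A *model* $\mathcal M$ consists of the data of Section 1.1 and of σ-fields $\mathcal B_1\subset\dots\subset\mathcal B_N=\mathcal B$ containing the null sets. A rule $u$ is *nonanticipative*, written $u\in\mathcal N$, if each $u_t$ is $\mathcal B_t$-measurable. Put

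$$\mathcal A_t=\{v\in\mathcal T\mid v_s\text{ is }\mathcal B_{\max(s,t)}\text{-measurable for all }s\}.$$

Then $\mathcal N\cap\mathcal T=\mathcal A_1\subset\dots\subset\mathcal A_N=\mathcal T$.

**Definition 2.1.** The *extension constant* $\kappa=\kappa(\mathcal M)$ is the least $C\ge1$ such that
$$d_w(y,\mathcal N\cap\mathcal T)\le C\,d_w(y,\mathcal N)$$
for all $y\in\mathcal T$ and all weights $w$. The *recourse constant* $\Lambda=\Lambda(\mathcal M)$ is the least $C\ge1$ such that

$$\inf\{\|z-v\|_w\mid z\in\mathcal A_t,\ \pi_tz=a\}\le C\,\|a-\pi_tv\|_w\tag{2.1}$$

for all $t<N$, $v\in\mathcal A_{t+1}$, $a\in\pi_t\mathcal A_t$ and all weights $w$. Either constant is $+\infty$ if no such $C$ exists.

By Proposition 1.1, $\kappa$ is the least multiple that makes the extension exact for all costs. In (2.1), the past of a plan $v$ is replaced once, and one then tries to stay close to $v$.

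A *refinement* of $\mathcal M$ is a model $(\Omega',(\mathcal B_t'),P',\Gamma\circ\phi)$, where $\phi:\Omega'\to\Omega$ preserves measure and $\phi^{-1}\mathcal B_t\subset\mathcal B_t'$ for all $t$. It has the same constraints and possibly more observations. Let $\bar\kappa$ and $\bar\Lambda$ be the suprema of the two constants over all refinements. For a one-point $\Omega$, these are suprema over all filtered probability spaces.

The following refinement $\mathcal M_t$, for $t<N$, will be used. Its space is $\Omega\times\{0,1\}$, the second coordinate being an independent fair coin. At stages $s\le t$ one knows $\mathcal B_t$. At stages $s>t$ one knows $\mathcal B_s$ and the coin.

Put $\Gamma^t=\pi_t\Gamma$ and $\Gamma_{t+1}(\omega,a)=\{b\mid(a,b)\in\Gamma^{t+1}(\omega)\}$. We consider two conditions, the first being the nonanticipativity of constraints of [12].

**(N)** Each $\Gamma^t$ is a.s. closed-valued and is $\mathcal B_t$-measurable.

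**(L)** There is a constant $\lambda$ such that, a.s. and for all $t<N$, the multifunction $\Gamma_{t+1}(\omega,\cdot)$ is $\lambda$-Lipschitz on $\Gamma^t(\omega)$ for the Hausdorff distance.

Under (N), successive measurable selections show that $\pi_t\mathcal A_t$ is the set of all $\mathcal B_t$-measurable selections of $\Gamma^t$.

**2.2. Comparison of the constants.** For nonconvex sets, the next lemma replaces the metric projection. Its case $c=0$ is a comparison between discrete and continuous medians, for which we claim no novelty.

**LEMMA 2.1.** *Let $\mu$ be a probability measure with finite first moment, carried by a closed set $\Delta\subset\mathbb R^m$. For $x\in\mathbb R^m$ and $c\ge0$,*
$$\min_{p\in\Delta}\Big\{\int|p-y|\,d\mu(y)+c|p-x|\Big\}\le(\sqrt2+c)\int|y-x|\,d\mu(y).$$

*Proof.* The minimum exists by coercivity. We may take $x=0$. Put
$$r(y)=|y|+\varepsilon,\qquad A=\int r\,d\mu,\qquad B=\int r^{-1}d\mu .$$
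Expanding the square gives
$$\iint\frac{|p-y|^2}{r(p)r(y)}\,d\mu\,d\mu=2B\int\frac{|y|^2}{r}\,d\mu-2\Big|\int\frac yr\,d\mu\Big|^2\le2AB .$$
Let $\sigma$ be the probability measure $\mu/(Br)$. Since $\iint r(y)/r(p)\,d\mu\,d\mu=AB$, the Cauchy–Schwarz inequality yields
$$\iint|p-y|\,d\mu(y)\,d\sigma(p)\le B^{-1}(2AB)^{1/2}(AB)^{1/2}=\sqrt2A .$$
Also $\int|p|\,d\sigma\le1/B\le A$. So the $\sigma$-average of the function to be minimized is at most $(\sqrt2+c)A$. Let $\varepsilon\to0$. ∎

**THEOREM 2.1.** (a) *In every model, $\Lambda\le\max_{t<N}\kappa(\mathcal M_t)$. Consequently $\bar\Lambda\le\bar\kappa$.*

(b) *Under (N), $\kappa\le\sqrt2\,(N-1)\,\Lambda$.*

(c) *Under (N), if $\Gamma$ is convex-valued, then $\kappa\le\sqrt{N-1}\,\Lambda$.*

*The inequalities in (b) and (c) also hold between $\bar\kappa$ and $\bar\Lambda$.*

*Proof.* (a) Fix $t,v,a,w$ as in (2.1), and write $a=\pi_t\bar v$ with $\bar v\in\mathcal A_t$. Put $K=\kappa(\mathcal M_t)$ and $\Phi(z)=\|\pi_tz-a\|_w$. We may assume that $K$ and $\Phi(v)$ are finite.

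In $\mathcal M_t$, define a selection $y$ and a weight $w'$ by
$$(y,w')=\begin{cases}(v,\ 2w)&\text{if the coin shows }1,\\ (\bar v,\ 2(K+1)w)&\text{if it shows }0.\end{cases}$$
The rule $x=(a,y_{t+1},\dots,y_N)$ is nonanticipative in $\mathcal M_t$, and $\|x-y\|_{w'}=\Phi(v)$. So there is a feasible nonanticipative rule $z'$ of $\mathcal M_t$ with $\|z'-y\|_{w'}\le K\Phi(v)+\varepsilon$.

Its section $z=z'(\cdot,1)$ belongs to $\mathcal A_t$, and $\pi_tz=\pi_tz'(\cdot,0)$ a.s. Therefore
$$\|z-v\|_w+(K+1)\Phi(z)\le K\Phi(v)+\varepsilon .$$
Since $\mathcal A_t\subset\mathcal A_{t+1}$, this step can be repeated. Starting from $z^0=v$ and using errors $2^{-j}\varepsilon$, we obtain $z^j\in\mathcal A_t$ for $j\ge1$, with
$$\sum_{j\ge0}\|z^{j+1}-z^j\|_w+\sum_{j\ge1}\Phi(z^j)\le K\Phi(v)+2\varepsilon .$$
The sequence converges a.s. Its limit $z$ lies in $\mathcal A_t$ because $\Gamma$ is closed-valued. It satisfies $\pi_tz=a$ and $\|z-v\|_w\le K\Phi(v)+2\varepsilon$. This proves the first assertion. The second follows because a refinement of a refinement is a refinement.

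For (b) and (c), assume $\Lambda<\infty$. Fix a weight $w$ and rules $y\in\mathcal T$, $x\in\mathcal N$ with $\|x-y\|_w<\infty$. Let $a^N=y$, and for $t<N$ let $a^t$ be any $\mathcal B_t$-measurable selection of $\Gamma^t$.

Start from $z^N=y$ and apply (2.1) for $t=N-1,\dots,1$. This passes from $z^{t+1}\in\mathcal A_{t+1}$ with $\pi_{t+1}z^{t+1}=a^{t+1}$ to $z^t\in\mathcal A_t$ with $\pi_tz^t=a^t$. The triangle inequality gives

$$d_w(y,\mathcal N\cap\mathcal T)\le\Lambda\sum_{t<N}\|a^t-\pi_ta^{t+1}\|_w .\tag{2.2}$$

It remains to choose the $a^t$.

(b) We proceed backwards. Let $\mu_\omega$ be the conditional law of $\pi_ta^{t+1}$ given $\mathcal B_t$ under the probability $wP/Ew$. By (N), it is a.s. carried by $\Gamma^t(\omega)$. Let $a^t$ be a $\mathcal B_t$-measurable minimizer in Lemma 2.1, applied with $\Delta=\Gamma^t$, the point $\pi_tx$, and $c=\sqrt2(t-1)$. With $D_t=\|a^t-\pi_tx\|_w$, integration gives
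$$\|a^t-\pi_ta^{t+1}\|_w+\sqrt2\,(t-1)D_t\le\sqrt2\,t\,D_{t+1}.$$
By induction all $D_t$ are finite, so the conditional first moments exist. Summing over $t$ bounds the sum in (2.2) by $\sqrt2(N-1)\|x-y\|_w$.

(c) For $t<N$, let $a^t$ be the projection of $\pi_tx$ onto $\Gamma^t$. Put $d_t=|a^t-\pi_tx|$ for $t\le N$. The point $\pi_ta^{t+1}$ lies in the convex set $\Gamma^t$, so
$$d_t^2+|a^t-\pi_ta^{t+1}|^2\le|\pi_ta^{t+1}-\pi_tx|^2\le d_{t+1}^2 .$$
Hence $\sum_{t<N}|a^t-\pi_ta^{t+1}|^2\le|x-y|^2$. Apply the Cauchy–Schwarz inequality and (2.2).

Finally, (N) and convexity pass to refinements. ∎

**2.3. The constraints for which the extension is exact.**

**THEOREM 2.2.** *In any model, $\bar\kappa<\infty$ if and only if (N) and (L) hold. In that case $\bar\Lambda\le(1+\lambda^2)^{(N-1)/2}$.*

*Proof.* Assume (N) and (L), and take $t,v,a$ as in (2.1) in any refinement. Put $\pi_tz=a$. For $s\ge t$, let $z_{s+1}$ be a $\mathcal B_{s+1}$-measurable nearest point to $v_{s+1}$ in $\Gamma_{s+1}(\pi_sz)$. Then
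$$|\pi_{s+1}(z-v)|^2\le(1+\lambda^2)|\pi_s(z-v)|^2 .$$
This gives the bound on $\bar\Lambda$, and Theorem 2.1 gives $\bar\kappa<\infty$.

Conversely, let $\bar\kappa<\infty$, so that $\bar\Lambda<\infty$. Consider the refinement in which $\mathcal B$ is known from the first stage. There $\mathcal A_t=\mathcal T$. As the weight in (2.1) is arbitrary, all $v,\bar v\in\mathcal T$ satisfy
$$d\big(v,\ \Gamma\cap\pi_t^{-1}(\pi_t\bar v)\big)\le\bar\Lambda\,|\pi_t(v-\bar v)|\quad\text{a.s.}$$
Let $v$ and $\bar v$ range over a countable family of selections that is dense in each $\Gamma(\omega)$, and pass to convergent subsequences. Almost surely, for all $v\in\Gamma(\omega)$ and $a\in\operatorname{cl}\Gamma^t(\omega)$,

$$\text{there is }z\in\Gamma(\omega)\text{ with }\pi_tz=a\text{ and }|z-v|\le\bar\Lambda\,|a-\pi_tv| .\tag{2.3}$$

So $\Gamma^t$ is closed-valued and (L) holds.

It remains to prove that $\Gamma^t$ is $\mathcal B_t$-measurable. For a rational point $c$, put $\psi_c=d(c,\Gamma^t)$. Let $\psi_c^*$ be the essential infimum of the $\mathcal B_t$-measurable majorants of $\psi_c$ with values in $[0,\infty]$. Choose $y\in\mathcal T$ with $|\pi_ty-c|=\psi_c$.

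Use the refinement that keeps $\mathcal B_1,\dots,\mathcal B_t$ and reveals $\mathcal B$ at stage $t+1$. In it, $x=(c,y_{t+1},\dots,y_N)$ is nonanticipative and $|x-y|=\psi_c$. Every feasible nonanticipative $z$ satisfies
$$\psi_c^*\le|\pi_tz-c|\le|z-y|+\psi_c .$$
Hence $Ew\psi_c^*\le(1+\bar\kappa)Ew\psi_c$ for all weights, so $\psi_c\le\psi_c^*\le(1+\bar\kappa)\psi_c$ a.s. It follows that, a.s.,
$$\Gamma^t=\{p\mid\psi_c^*\le(1+\bar\kappa)|p-c|\text{ for all rational }c\}.$$
The right side is a $\mathcal B_t$-measurable multifunction. ∎

**Remarks.** 1. If $\bar\kappa=1$, then (2.3) shows that any feasible past can be joined to any feasible future. So the constant used in [7] gives exactness in all refinements only if $\Gamma$ is a product of stagewise sets.

2. If $\Gamma(\omega)=\{u\mid Au\le b(\omega)\}$ with a fixed matrix $A$, then (L) follows from Hoffman's error bound [8]. For such constraints, (N) alone is necessary and sufficient.

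3. In Theorem 2.1, $\bar\Lambda$ cannot be replaced by the best constant in the scenario-wise property (2.3). Take $u_t=(s_t,c_t)$ and $s_{t+1}=2s_t+\xi_{t+1}c_t$, with independent fair signs $\xi_t$ observed at stage $t$. If the signs are known in advance, the next control cancels any deviation, so (2.3) holds with constant $6$. But nonanticipative rules satisfy $Es_N=2^{N-1}Es_1$, so $\bar\kappa\ge\Lambda\ge2^{N-1}$.

**2.4. Sharpness.**

**THEOREM 2.3.** *Fix $N\ge2$. Over all models with $\bar\kappa<\infty$, in all dimensions, the supremum of $\bar\kappa/\bar\Lambda$ is $\sqrt2\,(N-1)$. Over the convex-valued ones it is $\sqrt{N-1}$. These suprema are approached by nonrandom finite sets and nonrandom polyhedral cones, respectively.*

*Proof.* The upper bounds are in Theorem 2.1. In the examples below, $M\ge2$ is an integer tending to infinity. We bound $\bar\Lambda$ by constructing $z$ pointwise, with $z_s$ a function of $a$ and $\pi_sv$. Such a construction is admissible in (2.1) in every refinement. Write $\delta=|a-\pi_tv|$.

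*The convex case.* Let $u_t=(g_t,h_t,r_t)\in\mathbb R^3$, with one more coordinate $e$ at stage $N$. With $\eta=M^{-3}$, define $\Gamma$ by
$$r_1\ge0,\qquad r_{t+1}\ge M|g_t-\eta h_{t+1}|\quad(t<N),\qquad e=M\sum_tr_t .$$
Given $a$ and $v$, continue $a$ by the coordinates of $v$, with two changes: increase $r_{t+1}$ by $M\delta$, and recompute $e$. The result $z$ lies in $\Gamma$, and
$$|z-v|\le(1+M+M\sqrt N+M^2)\,\delta .$$
Thus $\bar\Lambda\le M^2(1+o(1))$.

Let $\xi_2,\dots,\xi_N$ be independent fair signs, with $\xi_t$ observed at stage $t$. Define $y\in\mathcal T$ by $g_t=\xi_{t+1}$ and $h_{t+1}=\xi_{t+1}/\eta$ for $t<N$, all other coordinates being $0$. Replacing the $g_t$ by $0$ gives $x\in\mathcal N$ with $|x-y|=\sqrt{N-1}$.

Let $z\in\mathcal N\cap\mathcal T$ and $D=E|z-y|$. The coordinate $g_t$ of $z$ is independent of $\xi_{t+1}$, so the coordinates of $z$ satisfy

$$E|g_t-\eta h_{t+1}|\ge E|g_t-\xi_{t+1}|-\eta D\ge1-\eta D .\tag{2.4}$$

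Hence $D\ge Ee\ge(N-1)M^2(1-\eta D)$. This gives $\kappa\ge\sqrt{N-1}\,M^2(1-o(1))$.

*The general case.* Let $\Sigma$ be the set of words $\xi=(\xi_2,\dots,\xi_N)$ with letters in $\{1,\dots,M\}$, and let $(e_\sigma)$ be the canonical basis of $\mathbb R^\Sigma$. A point of $\Gamma$ is specified by a word $\xi$, by *forecasts* $\sigma^1,\dots,\sigma^{N-1}\in\Sigma$, and by an integer $j$.

For $t\ge2$, put $\varphi_t=1$ if $\sigma^{t-1}_t\ne\xi_t$ (a *failure*), and $\varphi_t=0$ otherwise. We require that $\sigma^t=\sigma^{t-1}$ whenever $1<t<N$ and $\varphi_t=0$, and that $\sum_t\varphi_t\le j\le N-1$. The point is
$$u_1=e_{\sigma^1},\qquad u_t=(M^3\xi_t,\ M\varphi_t,\ \varphi_te_{\sigma^t})\quad(1<t<N),\qquad u_N=(M^3\xi_N,\ M^2j).$$
A history $\pi_tu$ determines the letters, failures and forecasts up to stage $t$. Distinct histories are at distance at least $\sqrt2$.

Given $a$ and $v$, let $z$ continue $a$ with the letters of $v$. At each failure after stage $t$, let $z$ adopt the forecast that $v$ holds at that stage. Let the final integer of $z$ be the larger of that of $v$ and the number of failures of $z$.

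If $\delta=0$, then $z=v$; so assume $\delta\ge\sqrt2$. From its first failure after stage $t$ onwards, $z$ holds the same forecasts as $v$. Thus, after stage $t$, it fails at most once more than $v$. There are two cases.

- The failures of $a$ and $v$ agree up to stage $t$. Then the last coordinates of $z$ and $v$ differ by at most $M^2\le M^2\delta/\sqrt2$.
- They do not agree. Then $\delta\ge M$, and the last coordinates differ by at most $NM^2\le NM\delta$.

The remaining coordinates contribute at most $\delta+N(M+2)$ to $|z-v|$. Therefore $\bar\Lambda\le M^2/\sqrt2+O(M)$.

Now let $\xi$ be uniform on $\Sigma$, with $\xi_t$ observed at stage $t$. Let $y$ have word $\xi$, all forecasts equal to $\xi$, and $j=0$. Replacing $y_1$ by $0$ gives $x\in\mathcal N$ with $|x-y|=1$.

Let $z\in\mathcal N\cap\mathcal T$ and $D=E|z-y|$. The $t$-th letter of $z$ differs from $\xi_t$ with probability at most $D/M^3$. Its forecast for that letter is $\mathcal B_{t-1}$-measurable, so it equals $\xi_t$ with probability $1/M$. Hence
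$$D\ge M^2\sum_tE\varphi_t\ge(N-1)M^2\Big(1-\frac1M-\frac D{M^3}\Big).$$
This gives $\kappa\ge(N-1)M^2(1-o(1))$. ∎

**2.5. Constants independent of the horizon.**

*A. The affine case.* For a subspace $V\subset\mathbb R^n$, let $Q_t$ be the orthogonal projection of $V$ onto $V\ominus(V\cap\ker\pi_t)$. Thus $Q_tv$ is the shortest element of $V$ with history $\pi_tv$. Let $L(V)$ be the least $L\ge1$ such that $|Q_tv|\le L|\pi_tv|$ for all $t$ and all $v\in V$.

**THEOREM 2.4.** *If $\Gamma(\omega)=b(\omega)+V$ with a fixed subspace $V$, and (N) holds, then $\bar\kappa=\bar\Lambda=L(V)$.*

*Proof.* Put $L=L(V)$. Parrott's lemma [10] states the following. Let $H,F$ be Euclidean spaces, $H_0\subset H$ a subspace, and $Q$ an orthogonal projection in $F$. Let $A:H_0\to F$ and $B:H\to QF$ be linear maps of norm at most $L$, with $QA=B$ on $H_0$. Then some linear $R:H\to F$ of norm at most $L$ extends $A$ and satisfies $QR=B$.

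We construct maps $R_t:\pi_t\mathbb R^n\to Q_tV$ of norm at most $L$ such that
$$R_t\pi_tv=Q_tv\quad(v\in V),\qquad Q_{t-1}R_t=R_{t-1}\pi_{t-1},$$
where $Q_0=0$ and $R_0=0$. Given $R_{t-1}$, apply the lemma with $H_0=\pi_tV$, $A\pi_tv=Q_tv$, $Q=Q_{t-1}$ and $B=R_{t-1}\pi_{t-1}$. Compatibility holds because $Q_{t-1}Q_t=Q_{t-1}$.

Then $R=R_N$ is a projection onto $V$, and $\pi_tR=\pi_tQ_tR=\pi_tR_t\pi_t$. So $R$ preserves nonanticipativity. By (N) we may take $b\in\mathcal N$. For $x\in\mathcal N$ and $y\in\mathcal T$, the rule $z=b+R(x-b)$ lies in $\mathcal N\cap\mathcal T$, and
$$|z-y|=|R(x-y)|\le L|x-y| .$$
This holds in every refinement, so $\bar\kappa\le L$. Finally, $L\le\bar\Lambda\le\bar\kappa$ by (2.3) and Theorem 2.1. ∎

*B. The Markovian case.* Let $S_t\subset\mathbb R^{n_t}$ and $G_t\subset S_{t-1}\times S_t$ be $\mathcal B_t$-measurable multifunctions with nonempty closed values. Assume that each point of $S_{t-1}$ has a successor in $G_t$. A *trajectory from $t$* is a measurable $(v_t,\dots,v_N)$ with $(v_{s-1},v_s)\in G_s$ a.s. for all $s>t$. Let
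$$\Gamma=\{u\mid(u_{t-1},u_t)\in G_t\text{ for }t=2,\dots,N\}.$$
Let $\mathcal M^{[t]}$ be the model formed in the same way from the stages $t,\dots,N$. For a constant $\Lambda_0\ge1$, consider the following pathwise tracking property.

**(P)** Let $t<N$, let $v$ be a trajectory from $t$ with each $v_s$ measurable for $\mathcal B_{\max(s,t+1)}$, and let $a$ be a $\mathcal B_t$-measurable selection of $S_t$. Then some nonanticipative trajectory $z$ from $t$ satisfies $z_t=a$ and $|z-v|\le\Lambda_0|a-v_t|$ a.s.

**THEOREM 2.5.** (a) *Under (P), $\kappa\le7\Lambda_0^2$ for every $N$.*

(b) *The exponent $2$ cannot be lowered, even for polyhedral $G_t$.*

(c) *If the $G_t$ are convex-valued and $K=\max_{t<N}\bar\kappa(\mathcal M^{[t]})$ is finite, then (P) holds with $\Lambda_0=K$.*

*Proof.* (a) We first improve the estimate in (P) to geometric decay. The idea is that of Datko's theorem [3].

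Take $z$ from (P), and put $e_s=|z_s-v_s|$ and $b_t=\Lambda_0^2e_t^2$. For $s=t+1,\dots,N$ in turn, set
$$b_s=\min(b_{s-1}-e_{s-1}^2,\ \Lambda_0^2e_s^2).$$
If $s<N$, consider the $\mathcal B_s$-measurable event where the second term is smaller. On it, replace the continuation of $z$ by the one that (P) provides from $z_s$.

After step $s$ we have $\sum_{i\ge s}e_i^2\le b_s\le\Lambda_0^2e_s^2$, and $e_t,\dots,e_s$ are not changed again. With $\beta=1-1/(2\Lambda_0^2)$,
$$b_{s+1}\le b_s-e_s^2\le(1-\Lambda_0^{-2})b_s\le\beta^2b_s .$$
The final trajectory therefore satisfies $T_s:=\sum_{i\ge s}e_i^2\le b_s\le\beta^{2(s-t)}\Lambda_0^2e_t^2$. Summation by parts gives

$$\sum_{s\ge t}\beta^{t-s}e_s^2=T_t+(1-\beta)\sum_{s>t}\beta^{t-s}T_s\le2\Lambda_0^2e_t^2 .\tag{2.5}$$

Now let $x\in\mathcal N$ and $y\in\mathcal T$. Let $a_1$ be a $\mathcal B_1$-measurable nearest point to $x_1$ in $S_1$. For $t<N$, let $(p_t,a_{t+1})$ be a $\mathcal B_{t+1}$-measurable nearest point to $(x_t,x_{t+1})$ in $G_{t+1}$. Comparison with $y$ gives
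$$\sum_{t<N}|p_t-x_t|^2+|a-x|^2\le2|x-y|^2,\qquad\text{hence}\qquad\sum_{t<N}|p_t-a_t|^2\le4|x-y|^2 .$$

Put $z^N=(a_N)$. For $t=N-1,\dots,1$, let $z^t$ be a nonanticipative trajectory from $t$ that starts at $a_t$ and satisfies (2.5) with respect to $v=(p_t,z^{t+1})$. Then $z=z^1$ lies in $\mathcal N\cap\mathcal T$, and
$$z_s-a_s=\sum_{t<s}(z^t_s-z^{t+1}_s).$$
Since $\sum_{j\ge0}\beta^j=2\Lambda_0^2$, the Cauchy–Schwarz inequality and (2.5) yield
$$|z-a|^2\le2\Lambda_0^2\sum_{t<N}\sum_{s>t}\beta^{t-s}|z^t_s-z^{t+1}_s|^2\le16\Lambda_0^4|x-y|^2 .$$
Thus $|z-y|\le(4\Lambda_0^2+\sqrt2+1)|x-y|\le7\Lambda_0^2|x-y|$ a.s.

(b) Take $u_t=(g_t,h_t,r_t)$ with $r_t\ge0$ and $r_{t+1}\ge r_t+|g_t-\eta h_{t+1}|$. A change of size $\delta$ at stage $t$ is absorbed by adding $\sqrt2\delta$ to all later $r_s$. So (P) holds with $\Lambda_0^2=2N$.

Use the signs and the rules $x,y$ of the convex case of Theorem 2.3. By (2.4), every $z\in\mathcal N\cap\mathcal T$ has $Er_t\ge(t-1)(1-\eta D)$. Hence
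$$D\ge(1-\eta D)\Big(\sum_{j<N}j^2\Big)^{1/2}.$$
Since $\sum_{j<N}j^2\ge(N-1)N^2/4$, we get $\kappa\ge2N/5=\Lambda_0^2/5$ for small $\eta$. Here $N$ is arbitrary.

(c) Fix $t,v,a$ as in (P). Put $\delta=|a-v_t|$ and $m=P/(1+\delta)$. Let $\mathcal Z$ be the convex set of nonanticipative trajectories from $t$ that start at $a$, and let
$$\mathcal C=\{\psi\in L^1(m)\mid\psi\ge|z-v|\text{ for some }z\in\mathcal Z\}.$$
Apply Theorem 2.1(a) to $\mathcal M^{[t]}$ with the weights $(\rho+\varepsilon)/(1+\delta)$, where $\rho\ge0$ is bounded. It shows that $\mathcal C$ is nonempty and that
$$\inf_{\psi\in\mathcal C}\int\rho\psi\,dm\le K\int\rho\delta\,dm .$$
The set $\mathcal C$ is convex and stable under addition of nonnegative integrable functions. By separation, $K\delta$ lies in its closure.

So there are $z^j\in\mathcal Z$ with $|z^j-v|\le\psi_j$ and $\psi_j\to K\delta$ in $L^1(m)$. The $z^j-v$ are uniformly integrable. By the Dunford–Pettis and Mazur theorems, suitable convex combinations of their tails converge in $L^1(m)$ and a.s. The limit gives $z\in\mathcal Z$ with $|z-v|\le K\delta$. ∎

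**Remark.** Suppose that the set of successors is a $\theta$-Lipschitz function of the current decision for the Hausdorff distance. Choosing nearest points gives (P) with $\Lambda_0^2=\sum_{j=0}^{N-1}\theta^{2j}$. Without any convexity, we then have $\kappa\le7N$ for $\theta=1$, and $\kappa\le7/(1-\theta^2)$ for $\theta<1$.

## 3. NECESSARY CONDITIONS FOR OPTIMALITY AND BOUNDS ON THE PRICE SYSTEM

**3.1. The price system.** Given a model and a cost $f$, the optimal recourse problem is

$$(\mathcal P)\qquad\text{minimize }I_f(u)\text{ over }\mathcal N\cap\mathcal T .$$

When $\mathcal T\subset L^p$, as assumed in [7], this is the problem considered there.

**THEOREM 3.1.** *Suppose that $\kappa<\infty$, which holds in particular under (N) and (L). If $u_0$ solves $(\mathcal P)$ and $I_f(u_0)$ is finite, there is an integrable $q^*=(q_1^*,\dots,q_N^*)$ such that, almost surely,*

$$q^*(\omega)\in\partial\bar f(\omega,u_0(\omega)),\qquad E(q_t^*\mid\mathcal B_t)=0\quad(t=1,\dots,N),\tag{3.1}$$

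$$|q^*(\omega)|\le\kappa\,\ell(\omega).\tag{3.2}$$

*Under (N), the constant in (3.2) is at most*

- *$\sqrt2\,(N-1)\Lambda$ in general;*
- *$\sqrt{N-1}\,\Lambda$ for convex constraints;*
- *$L(V)$ for translates of a fixed subspace $V$;*
- *$7\Lambda_0^2$ for Markovian constraints satisfying (P).*

*Proof.* Once exactness is known, the argument follows [7]. For $j\ge1$, put $k=\kappa(\ell+1/j)$ and $g=f_{\Gamma,k}$. By Proposition 1.1, $u_0$ minimizes $I_g$ on $\mathcal N$.

Let $g^\circ$ be Clarke's directional derivative, and put $\Psi(h)=Eg^\circ(\omega,u_0;h)$ for $h\in L^\infty$. This functional is sublinear and satisfies $\Psi(h)\le\|h\|_k$. By Fatou's lemma, it is nonnegative on $\mathcal N\cap L^\infty$. The Hahn–Banach theorem gives a linear minorant of $\Psi$ that vanishes on $\mathcal N\cap L^\infty$. Being bounded by $\|\cdot\|_k$, this minorant has the form $h\mapsto E\langle q^j,h\rangle$ with $|q^j|\le k$.

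Vanishing on $\mathcal N\cap L^\infty$ means that $E(q^j_t\mid\mathcal B_t)=0$ for all $t$. Testing with $h=1_Ad$, for $A\in\mathcal B$ and rational $d$, gives $q^j\in\partial g(\omega,u_0)$ a.s. Since $k>\ell$, (1.1) shows that $q^j$ satisfies (3.1).

The $q^j$ are dominated by $\kappa(\ell+1)$. So suitable convex combinations of their tails converge in $L^1$ and a.s. The sets $\partial\bar f(\omega,u_0(\omega))$ are closed and convex, so the limit satisfies (3.1) and (3.2). The estimates of $\kappa$ are Theorems 2.1, 2.4 and 2.5. ∎

In particular, $q^*\in L^r$ whenever $\ell\in L^r$, for $1\le r\le\infty$. No interior point of $\Gamma$ is required.

**3.2. Optimality of the bound.**

**PROPOSITION 3.1.** *Let $\Omega$ be finite, and let $\Gamma$ be convex-valued and satisfy (N). Let $C\ge1$. Suppose that, for every convex cost, each solution of $(\mathcal P)$ admits a $q^*$ satisfying (3.1) and $|q^*|\le C\ell$. Then $C\ge\kappa$.*

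*Proof.* Fix a weight $w$ and rules $y\in\mathcal T$, $x\in\mathcal N$. For $f=w|\cdot-y|$, a solution $u_0$ exists by coercivity. The corresponding $q^*$ is a subgradient in the sense of convex analysis, and it is orthogonal to $\mathcal N$. Hence
$$0=I_f(y)\ge I_f(u_0)+E\langle q^*,y-u_0\rangle=I_f(u_0)+E\langle q^*,y-x\rangle .$$
Thus $d_w(y,\mathcal N\cap\mathcal T)=I_f(u_0)\le C\|x-y\|_w$. ∎

**Remark.** The convex examples in Theorems 2.3 and 2.5(b) have finite $\Omega$. So the factor $\sqrt{N-1}$ and the exponent in $\Lambda_0^2$ are also optimal in Theorem 3.1. The same is true of $L(V)$. Indeed, the one-point model with $\Gamma=V$ has $\Lambda=L(V)$, and by Theorems 2.1(a) and 2.4 one of its two-point refinements $\mathcal M_t$ has $\kappa=L(V)$. The factor $\sqrt2(N-1)$ is optimal for exactness of the extension. We do not know whether it is also optimal for the bound on $q^*$.
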